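# THE SIGN OF A BLOCK DIAGONAL PRECONDITIONER: SHARP BOUNDS FOR MINRES VERSUS GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

An augmented system can be solved by MINRES with a positive definite block diagonal preconditioner, or by GMRES after the sign of the second block has been reversed. Fischer, Ramage, Silvester and Wathen showed that, for a natural starting vector, the two methods coincide if the leading block is treated exactly. We determine how much of this survives for arbitrary positive definite blocks, in exact arithmetic. Let $\kappa$ be the condition number after preconditioning. If either method halves every initial residual within $d$ steps, then the other does so within $C^d(1+d^{-1}\log\kappa)^{\lfloor (d-1)/2\rfloor}$ steps. For every even $d$ this is sharp in both directions, apart from the value of the absolute constant $C$. In particular, GMRES can be much the faster method: it can terminate in $O(\log\kappa)$ steps while MINRES needs order $\kappa$. A polylogarithmic count for either method is compatible with the largest possible count for the other even if the leading block is approximated to any fixed positive tolerance. We also show that reversing the sign produces only eigenvalues whose moduli lie within the optimal factor $1+\sqrt2$ of the original moduli.

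*AMS subject classification:* 65F10, 65F08, 15A42.

*Key words:* Augmented systems, indefinite preconditioning, minimum residual methods, lower bounds.

## 1 Introduction.

Constrained optimisation and mixed finite element methods lead to linear systems

$$\begin{bmatrix} H & \mathcal B^T\\ \mathcal B & 0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\tag{1.1}$$

with $H$ symmetric positive definite of order $n$ and $\mathcal B$ of full row rank $m\le n$. A standard preconditioner is $\operatorname{diag}(\hat H,\pm M)$, where $\hat H$ and $M$ are symmetric positive definite. It gives the coefficient matrices

$$A^\pm=\begin{bmatrix}F&B^T\\ \pm B&0\end{bmatrix},\qquad F=\hat H^{-1/2}H\hat H^{-1/2},\quad B=M^{-1/2}\mathcal B\hat H^{-1/2}.\tag{1.2}$$

One applies MINRES [13] to the symmetric matrix $A^+$ and full GMRES [16] to $A^-$. The two matrices have the same singular values, and hence the same spectral condition number $\kappa$. How much can the sign matter?

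Fischer, Ramage, Silvester and Wathen [4] answered this when $F=\eta I$, that is, when systems with $H$ are solved exactly. For initial residuals $(0,\pm w)$, the two methods then have equal residual norms at every step, so the indefinite choice offers no advantage. In many applications, however, $\hat H$ only approximates $H$.

The later equivalence theorems of Southworth, Sivas and Rhebergen [18] also assume that one diagonal block is inverted exactly. For general $F$ there are eigenvalue enclosures for $A^+$ [15] and $A^-$ [2], and conditions under which $A^-$ admits a conjugate gradient method [2, 10]. Shugart and Altschuler [17] compared the worst rates of the two forms over a whole class of saddle point matrices with definite diagonal blocks. They found an asymptotic factor $3\sqrt3/4$ in favour of the symmetric form. We know of no earlier bound, for general $F$, on the count of one method in terms of the count of the other on the same problem.

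Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. For a real nonsingular matrix $A$, put

$$N(A)=\min\Big\{k:\ \min_{p\in\mathcal P_k}\|p(A)r_0\|\le\tfrac12\|r_0\|\ \text{ for all real } r_0\Big\},\qquad N^\pm=N(A^\pm).$$

The polynomial may depend on $r_0$, so this is the true worst-case count. A reduction by $2^{-t}$, for integer $t$, takes at most $tN(A)$ steps. Norms are Euclidean, arithmetic is exact, and $C,c$ denote positive absolute constants that may change from line to line.

Section 2 relates the spectra and invariant subspaces of the two matrices. This leads in Section 3 to the main result: for either sign,

$$N^\pm\le d\quad\Longrightarrow\quad N^\mp\le C^d\Big(1+\frac{\log\kappa}{d}\Big)^{\lfloor (d-1)/2\rfloor}.\tag{1.3}$$

Section 4 shows that (1.3) is sharp for even $d$, and that counts of order $\log\kappa$ and $\kappa$ can occur together. No bound on the condition number of $F$ is imposed in those examples. Section 5 treats $F$ arbitrarily close to the identity.

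## 2 Spectral properties.

Write $K=A^+$, $T=A^-$ and $J=\operatorname{diag}(I,-I)$. In this section and the next we use only that $K$ is symmetric and nonsingular, that $T=JK$, and that $T$ is *accretive*, meaning that $S=T+T^T$ is positive semi-definite. The results therefore also cover a negative semi-definite $(2,2)$ block in $K$. Since $T^TT=K^2$, the singular values of $T$ are the moduli of the eigenvalues of $K$.

For $F=\eta I$, both spectra are given explicitly in [4]. In general we have the following relation.

THEOREM 2.1. *For every eigenvalue $z$ of $A^-$ there is an eigenvalue $\lambda$ of $A^+$ with*

$$\Big(\frac{|\lambda|}{|z|}-\frac{|z|}{|\lambda|}\Big)^2\le 4\,\frac{\operatorname{Re}z}{|z|}.$$

*In particular $\sqrt2-1\le|z|/|\lambda|\le\sqrt2+1$, and the factor $1+\sqrt2$ is optimal.*

PROOF. Scale so that $|z|=1$, put $a=\operatorname{Re}z\ge0$, and let $Tx=zx$ with $\|x\|=1$. Set $u=(I+K^2)^{-1}x$ and $v=x^*K^2u=1-x^*u$. From $x^*T^T=\bar zx^*$ we obtain $x^*Tu=zv$. Using also $u=x-T^TTu$, we have

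$$x^*Sx=2a,\qquad x^*Su=zv+\bar z(1-v),\qquad u^*Su=2av-(Tu)^*S(Tu)\le2av.$$

The Cauchy–Schwarz inequality for $S$ gives $a^2+(1-a^2)(1-2v)^2\le4a^2v$. This is equivalent to $(1-2v)^2\le4a^2v^2$, so $(2+2a)v\ge1$. Now let

$$\phi(t)=1+t-\frac{(4+4a)t}{1+t}=\frac{(t-1)^2-4at}{1+t}.$$

As $x^*K^2x=1$, we have $x^*\phi(K^2)x=2-(4+4a)v\le0$. Hence $\phi(\lambda^2)\le0$ for some eigenvalue $\lambda$ of $K$, which is the assertion.

For $F=2$ and $B=1$, the only eigenvalue of $A^-$ is $1$, while those of $A^+$ are $1\pm\sqrt2$. □

Thus wide gaps between singular values are also gaps in the spectrum of $T$. To analyse GMRES we need to control the corresponding invariant subspaces as well. The first step is an elementary estimate in the spirit of Kato's comparison of an accretive operator with its adjoint [8].

LEMMA 2.2. *Let $T$ be any real nonsingular accretive matrix. If $u,v$ are real, $\|u\|,\|v\|\le1$ and $\|Tu\|\,\|T^{-1}v\|\le\delta^2\le1$, then $|u^Tv|\le3\delta$.*

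PROOF. With $w=T^{-1}v$ we have $u^Tv=u^TSw-(Tu)^Tw$, and $|u^TSw|^2\le(2u^TTu)(2w^Tv)\le4\delta^2$. □

LEMMA 2.3. *Suppose that no singular value lies in $(\delta r,r/\delta)$, where $0<\delta\le1/16$. Let $P$ be the spectral projector of $K$ for $|\lambda|<r$. Then $T$ has no eigenvalue of modulus $r$, and its spectral projector $\Pi$ for $|z|<r$ satisfies*

$$\|T\Pi\|\le2r,\qquad\|T^{-1}(I-\Pi)\|\le2/r,\qquad\|\Pi-P\|\le10\delta.$$

*Moreover, $\|JP-PJ\|\le3\delta$.*

PROOF. Take $r=1$ and put $Q=JPJ$. Then $QT=TP$, $\|TP\|\le\delta$ and $\|T^{-1}(I-Q)\|\le\delta$. By Lemma 2.2,

$$\|P-Q\|=\|JP-PJ\|=\|(I-P)JP\|=\|(I-Q)P\|\le3\delta.$$

If $|z|=1$ and $y=(T-zI)x$, then

$$zQx=TPx-Qy,\qquad (I-P)x=T^{-1}(I-Q)(y+zx).$$

Writing $x=(I-P)x+Qx+(P-Q)x$ gives $\|x\|\le(1+\delta)\|y\|+5\delta\|x\|$. Hence $\|(zI-T)^{-1}\|\le2$ on the unit circle. The Cauchy integrals of this resolvent against $1$, $z$ and $-1/z$ are $\Pi$, $T\Pi$ and $T^{-1}(I-\Pi)$, so each has norm at most $2$. Finally,

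$$\Pi-P=\Pi(Q-P)+(T\Pi)\,T^{-1}(I-Q)-T^{-1}(I-\Pi)\,TP,$$

which has norm at most $6\delta+2\delta+2\delta$. □

We now arrange the singular values in increasing order, and cut the list wherever two neighbours have ratio at least $10^6$. The resulting groups will be called *bands*. Let $[\alpha_j,\beta_j]$, $j=1,\dots,b$, be their ranges, and set

$$\ell_j=\log\frac{\beta_j}{\alpha_j},\qquad g_j=\log\frac{\alpha_{j+1}}{\beta_j},\qquad g_0=g_b=\infty,\qquad \epsilon_j=e^{-g_{j-1}/2}+e^{-g_j/2}.$$

Let $P_j$ be the spectral projector of $K$ for band $j$, and let $K_j$ be the restriction of $K$ to its range. Let $E_j$ be the (real) spectral projector of $T$ for $\alpha_j/16<|z|<16\beta_j$, and let $T_j$ be the restriction of $T$ to its range. Each $T_j$ is accretive.

Lemma 2.3 with $\delta=1/16$ shows that these annuli contain all eigenvalues of $T$, and that

$$\|T_j\|\le32\beta_j,\qquad\|T_j^{-1}\|\le32/\alpha_j.\tag{2.1}$$

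The same bounds clearly hold for $K_j$. Applying the lemma at the geometric midpoints of the gaps gives

$$\|E_j-P_j\|\le10\epsilon_j\le1/50,\qquad\|JP_j-P_jJ\|\le3\epsilon_j.\tag{2.2}$$

The next lemma says that a very tight cluster for one sign gives at most two tight clusters for the other.

LEMMA 2.4. *Let $\xi$ be real and $\tau\le1/2$.*

(i) *If $\|I-\xi T_j\|\le\tau$, then $\|I-\xi^2K_j^2\|\le C(\tau+\epsilon_j)$.*

(ii) *If $\|I-\xi K_j\|\le\tau$, then $\|I-|\xi|T_j\|\le C(\tau+\epsilon_j)$.*

*In both cases $|\xi|\le48/\alpha_j$.*

PROOF. The last statement follows from (2.1).

(i) Let $K_jw=\lambda w$ with $\|w\|=1$. Then $T_jE_jw=\lambda E_jJw$. By (2.2), the norms of $E_jw$ and $E_jJw$ differ from $1$ by at most $13\epsilon_j$. Hence $\big||\xi\lambda|-1\big|\le C(\tau+\epsilon_j)$.

(ii) Let $J'=\operatorname{sign}(\xi)J$. Let $w$ be a unit eigenvector of the symmetric operator $P_jJ'P_j$ on the range of $P_j$, with eigenvalue $\theta$. Then $|\theta|\ge1-3\epsilon_j$ by (2.2), while

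$$0\le|\xi|\,w^TTw=w^TJ'(\xi K)w\le\theta+\tau.$$

Thus every such eigenvalue is at least $1-3\epsilon_j$. For every unit vector $w$ in the range of $P_j$ it follows that $\|J'w-w\|\le6\epsilon_j$, and so $\|(I-|\xi|T)w\|\le\tau+6\epsilon_j$. Now apply $E_j$. It commutes with $T$, and by (2.2) it maps the range of $P_j$ onto its own range, changing lengths by at most two per cent. □

## 3 Comparison of iteration counts.

We use two classical devices. The first is circular projection of zeros. If $\tilde p\in\mathcal P_k$ is obtained from $p\in\mathcal P_k$ by replacing each zero by its modulus, then

$$|\tilde p(|z|)|\le|p(z)|\qquad\text{for all } z\in\mathbf C.\tag{3.1}$$

The second is the polynomial $q(z)=1-z+z^2$ of Korpelevich's extragradient method [9]. Let $X$ be accretive with $\|X\|\le1/2$, and put $y=x-Xx$. Then $q(X)x=x-Xy$ and $y^TXy\ge0$, whence

$$\|q(X)x\|^2\le\|x\|^2+\|Xy-Xx\|^2-\|Xx\|^2\le\|x\|^2-\tfrac34\|Xx\|^2.\tag{3.2}$$

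For orientation we recall the known bound

$$N^\pm\le C\kappa.\tag{3.3}$$

For $K$ it follows from Chebyshev polynomials in $K^2$. For $T$ one can average as in [12]. With $X=T/(2\|T\|)$ and $p=k^{-1}\sum_{i<k}q^i$, we have $X(I-X)p(X)=(I-q(X)^k)/k$, so $\|p(X)\|\le8\kappa/k$.

The next two lemmas describe what fast convergence of either method implies about the bands.

LEMMA 3.1. *If $N^+\le d$ or $N^-\le d$, then $b+\sum_j\ell_j\le Cd$.*

PROOF. By (3.1), $N(|K|)\le N(K)$, where $|K|=(K^2)^{1/2}$ is accretive and has the same singular values as $K$. It therefore suffices to treat an arbitrary nonsingular accretive $T$ with $N(T)\le d$.

A greedy choice gives singular values $\rho_1<\dots<\rho_M$ with $\rho_{i+1}\ge10^6\rho_i$, at least $\max\{1,\ell_j/\log10^{12}\}$ of which lie in band $j$. We show that $M\le41d$.

First, there are unit vectors $x_i$ with

$$\|Tx_i\|\le2\rho_i,\qquad\|T^{-1}x_i\|\le2/\rho_i.\tag{3.4}$$

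To see this, scale so that $\rho_i=1$, take unit vectors with $Tv=u$ and $T^Tu=v$, and put $y=(I+T)^{-1}u$. Both $(I+T)^{-1}$ and $T(I+T)^{-1}$ are contractions, so $\|Ty\|\le1$ and $\|T^{-1}y\|\le1$. Also $1=u^T(I+T)y=(u+v)^Ty\le2\|y\|$. Hence $x_i=y/\|y\|$ satisfies (3.4).

Let $x=\sum x_i$, and choose $p\in\mathcal P_d$ with $\|p(T)x\|\le\|x\|/2$. With $\zeta$ running over the zeros of $p$, define

$$W=p(T)\prod_\zeta(I+T/|\zeta|)^{-1},\qquad Y_\zeta=(I-T/|\zeta|)(I+T/|\zeta|)^{-1}.$$

Then $\|Wx\|\le\|x\|/2$, and each $Y_\zeta$ is a contraction. A real zero contributes the factor $I$ or $Y_\zeta$ to $W$. A conjugate pair contributes $\frac{1-t}2I+\frac{1+t}2Y_\zeta^2$, where $t=\operatorname{Re}\zeta/|\zeta|$. All these factors are contractions. By (3.4),

$$\|Y_\zeta x_i-x_i\|\le4\rho_i/|\zeta|,\qquad\|Y_\zeta x_i+x_i\|\le4|\zeta|/\rho_i.$$

Telescoping the product shows that $Wx_i$ is within $4\sum_\zeta\min\{\rho_i/|\zeta|,|\zeta|/\rho_i\}$ of one of $\pm x_i$. For each $\zeta$, these minima sum over $i$ to at most $3$. Thus $\sum_i\|Wx_i\|^2\ge M-24d$.

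Since $W$ is a contraction commuting with $T$, the vectors $Wx_i$ also satisfy (3.4). For $i\ne k$, Lemma 2.2 bounds both $|x_i^Tx_k|$ and $|(Wx_i)^TWx_k|$ by $6\cdot10^{-3|i-k|}$. The cross terms in $\|x\|^2$ and in $\|Wx\|^2$ therefore total less than $M/8$, and

$$\tfrac78M-24d\le\|Wx\|^2\le\tfrac14\|x\|^2\le\tfrac9{32}M.$$

This gives $M\le41d$. □

For the rest of the section, $A$ is one of $K,T$ with $N(A)\le d$, and $A'$ is the other. Their restrictions to band $j$ are $A_j$ and $A_j'$. Fix a sufficiently large absolute constant $C_1$. Band $j$ is called

- *low* if $\log(\alpha_j/\beta_1)\le C_1d$;
- *thin* if it is not low and $\|I-\xi A_j\|\le(\beta_1/\alpha_j)^{1/2}$ for some real $\xi$;
- *thick* otherwise.

LEMMA 3.2. *The number of thin bands plus twice the number of thick bands is at most $d-1$.*

PROOF. For any real square matrix $X$ there is a real unit vector $x$ with

$$\min_{\xi\in\mathbf R}\|(I-\xi X)x\|=\min_{\xi\in\mathbf R}\|I-\xi X\|;$$

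see [6, 7]. Choose such a vector $x_j$ for $A_j$ in each band that is not low. Let $x_1$ be a unit vector in the domain of $A_1$, and put $x=x_1+(10b)^{-1}\sum_j x_j$, summing over the bands that are not low. Some $p\in\mathcal P_d$ has $\|p(A)x\|\le0.55$. The band projectors have norm at most $1.02$, so

$$\|p(A_1)x_1\|\le0.6,\qquad\|p(A_j)x_j\|\le6b.$$

Let $\zeta_1$ be a zero of $p$ of least modulus. By (2.1),

$$0.4\le\|p(A_1)-I\|\le\exp(32d\beta_1/|\zeta_1|)-1,$$

so $|\zeta_1|\le100d\beta_1$.

Assign a zero $\zeta$ to band $j$ if $\alpha_j/64\le|\zeta|\le64\beta_j$. No zero is assigned twice. If band $j$ is not low, then $|\zeta_1|<\alpha_j/64$ by the choice of $C_1$. Neumann series give

$$\|(I-A_j/\zeta)^{-1}\|\le\begin{cases}2,&|\zeta|>64\beta_j,\\ 64|\zeta|/\alpha_j,&|\zeta|<\alpha_j/64.\end{cases}$$

Let $p_j$ be the real factor of $p$, with $p_j(0)=1$, that contains the zeros assigned to such a band. Since $b\le Cd$ and $C_1$ is large,

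$$\|p_j(A_j)x_j\|\le6b\cdot2^d\cdot6400\,d\,\beta_1/\alpha_j\le(\beta_1/\alpha_j)^{1/2}<1.$$

Hence $p_j$ is not constant, and if it is linear the band is thin. Only $d-1$ zeros other than $\zeta_1$ are available. □

We next construct polynomials for the other method, one for each band.

LEMMA 3.3. *There are absolute constants $C_2$ and $0<c\le1$, and polynomials $h_j\in\mathcal P_5$, such that*

$$\|h_j(A'_i)\|\le\begin{cases}1,&i<j,\\ e^{-\gamma_j},&i=j,\\ (\beta_i/\alpha_j)^{C_2},&i>j,\end{cases}$$

*where $\gamma_j=ce^{-2\ell_j}\min\{g_{j-1},g_j\}$ for thin bands and $\gamma_j=ce^{-2\ell_j}$ for all others.*

PROOF. Take $h_j(z)=1-z^2/\beta_j^2$ if $A'=K$, and $h_j(z)=q(z/(64\beta_j))$ if $A'=T$. By (2.1) and (3.2), the bounds hold with $\gamma_j=ce^{-2\ell_j}$. After decreasing $c$, this also covers thin bands for which $g=\min\{g_{j-1},g_j\}$ is below any given absolute constant.

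For the remaining thin bands, take $\xi$ from the definition and set

$$h_j(z)=1-\xi^2z^2\quad(A'=K),\qquad h_j(z)=(1-|\xi|z)\,q(|\xi|z)^2\quad(A'=T).$$

As $(\beta_1/\alpha_j)^{1/2}\le e^{-g_{j-1}/2}$, Lemma 2.4 gives $\|h_j(A_j')\|\le Ce^{-g/2}\le e^{-g/4}$. The inequality $|\xi|\le48/\alpha_j$ gives the bound for $i>j$. It also shows that $X=|\xi|A'_i$ has norm at most $1/2$ when $i<j$, which settles the case $A'=K$.

If $A'=T$, put $y=q(X)^2x$. Apply (3.2) twice, noting that $q(X)$ is a contraction commuting with $X$. This gives $\|y\|^2\le\|x\|^2-\frac32\|Xy\|^2$. Hence $\|(I-X)y\|^2\le\|y\|^2+\|Xy\|^2\le\|x\|^2$. □

We can now prove the main result.

THEOREM 3.4. *There is an absolute constant $C$ such that, for every pair* (1.2), *either sign and every integer $d\ge N^\pm$,*

$$N^\mp\le C^d\Big(1+\frac{\log\kappa}d\Big)^{\lfloor(d-1)/2\rfloor}.$$

PROOF. Put $G_j=\log(\beta_{j+1}/\alpha_j)=\ell_j+g_j+\ell_{j+1}$ for $j<b$. Starting from $U_1=2$, define

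$$k_j=\lceil U_j/\gamma_j\rceil,\qquad D_j=k_1+\dots+k_j,\qquad U_{j+1}=U_j+(C_2+1)G_jD_j.$$

Then $U_j\ge j+1+C_2\sum_{i<j}k_i\log(\beta_j/\alpha_i)$. By Lemma 3.3, the polynomial $p=\prod_jh_j^{k_j}$ satisfies $\|p(A_j')\|\le e^{-j-1}$ for all $j$. Summing over the bands and using (2.2), we obtain $\|p(A')\|<1/2$. Thus $N(A')\le5D_b$.

For $j\ge2$ we have $U_j\ge G_{j-1}D_{j-1}\ge\gamma_jD_{j-1}$. It follows that $D_j\le3U_j/\gamma_j$, and this also holds for $j=1$. Since $\gamma_j\le G_j$, we get $U_{j+1}\le CU_jG_j/\gamma_j$. Now $G_j\le g_je^{\ell_j+\ell_{j+1}}$, so Lemma 3.1 gives

$$N(A')\le C^b\frac{G_1\cdots G_{b-1}}{\gamma_1\cdots\gamma_b}\le C^d\prod_{j\ge2\text{ low}}g_{j-1}\prod_{j\text{ thick}}g_{j-1}\prod_{j\text{ thin}}\max\Big\{1,\frac{g_{j-1}}{g_j}\Big\}.\tag{3.5}$$

The factors in the first product have sum at most $C_1d$, so that product is at most $e^{C_1d}$.

The low bands form an initial segment. Go through the remaining bands in order, writing down the term $g_{j-1}$ for a thin band and the two terms $g_{j-1},1$ for a thick band. By Lemma 3.2, the resulting sequence $t_1,t_2,\dots$ has at most $d-1$ terms, all at least $1$. The last two products in (3.5) together equal $\prod_i\max\{1,t_i/t_{i+1}\}$, taken over consecutive pairs.

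Split the sequence into maximal strictly decreasing runs. A run of length one contributes nothing. A longer run contributes at most its first term, which is one of the gaps. There are at most $\nu=\lfloor(d-1)/2\rfloor$ longer runs, and the gaps sum to at most $\log\kappa$. If $\nu=0$, the product is $1$. Otherwise it is at most $(1+\nu^{-1}\log\kappa)^\nu$ by the arithmetic–geometric mean inequality, and $\nu\ge d/4$. □

COROLLARY 3.5. *Consider a sequence of problems with $\kappa\to\infty$. If one of $N^+,N^-$ is bounded, the other is at most polylogarithmic in $\kappa$. If one is $o(\log\kappa)$, the other is $\kappa^{o(1)}$.*

## 4 Extremal examples.

From now on $s=\pm1$ denotes the sign of the faster method. A direct sum of pairs $(F,B)$ is again such a pair, and the matrices $A^\pm$ split accordingly after a permutation. Summands with $m=0$ are allowed. We say that $A^s$ *terminates in $d$ steps* if its minimal polynomial has degree at most $d$, so that every residual vanishes by step $d$.

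We shall move a summand through a family in which the spectrum of $A^s$ is fixed while that of $A^{-s}$ varies. The following standard duality argument (cf. [6, 14]) then supplies a finite problem and a slow initial residual.

LEMMA 4.1. *Let $\Omega\subset\mathbf C$ be compact, and suppose that $\max_\Omega|p|>\theta>0$ for every $p\in\mathcal P_k$. Then there are finitely many $z_i\in\Omega$ and real $w_i$, with $\sum w_i^2=1$, such that*

$$\sum_iw_i^2|p(z_i)|^2>\theta^2\qquad\text{for all }p\in\mathcal P_k.$$

*If $\theta=1/2$ and each point of $\Omega$ is an eigenvalue of $A^{-s}$ for some member of a family of pairs, then a finite direct sum of members has $N^{-s}>k$.*

PROOF. Let $p_*$ minimise $\max_\Omega|p|$. At the points where $|p_*|$ is maximal, take the gradients of $|p(z)|^2$ with respect to the free coefficients. Their convex hull contains zero, since otherwise a separating direction would lower the maximum. A finite convex combination representing zero gives the $z_i$ and $w_i^2$, and $p_*$ minimises the convex function $\sum w_i^2|p(z_i)|^2$.

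For the last statement, let $x_i$ be a unit eigenvector for $z_i$. Take two copies of the corresponding member, with initial residuals $w_i\operatorname{Re}x_i$ and $w_i\operatorname{Im}x_i$. Then $\|r_0\|=1$ and $\|p(A^{-s})r_0\|^2=\sum w_i^2|p(z_i)|^2$. □

LEMMA 4.2. *Let $0<\mu\le1/100$ and $Z\ge99/100$, and let $a\le2$ lie in the closed interval with endpoints $1$ and $Z$. Put*

$$F=\begin{bmatrix}1+Z-s\mu-a&v\\ v&a\end{bmatrix},\quad B=\begin{bmatrix}\sigma&0\end{bmatrix},\quad \sigma^2=\frac{\mu Z}a,\quad v^2=\frac{(a+s\mu)(a-1)(Z-a)}a.$$

*Then $F$ is positive definite, and*

(i) *$A^s$ has the eigenvalues $-s\mu,\ 1,\ Z$, independently of $a$;*

(ii) *$A^{-s}$ has an eigenvalue $sy$ with $\mu/2<y<2\mu$, depending smoothly on the parameters, and $-s\,\partial\log y/\partial(1/a)\ge\mu$;*

(iii) *$\|A^\pm\|\le CZ$ and $\|(A^\pm)^{-1}\|\le C/\mu$.*

PROOF. The characteristic polynomials are

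$$\chi^\pm(\lambda)=\lambda\det(\lambda I-F)\mp\sigma^2(\lambda-a).$$

The cubic $\chi^s$ agrees with $(\lambda+s\mu)(\lambda-1)(\lambda-Z)$ in its two leading coefficients and at $\lambda=0,a$. This proves (i). Comparing linear coefficients gives $\det F=Z-s\mu(1+Z-Z/a)$. The bracket lies between $1$ and $Z$, so $0<\det F\le CZ$ and $F$ is positive definite. All entries and cofactors of $A^\pm$ are at most $CZ$ in modulus, and $|\det A^\pm|=\mu Z$. This proves (iii).

With $t=1/a$, the equation $\chi^{-s}(sy)=0$ reads

$$\Phi(y,t)=(1+y/\mu)(1-sy)(1-sy/Z)-2(1-syt)=0.$$

For $\mu/2\le y\le2\mu$, the product $(1-sy)(1-sy/Z)$ lies in $[0.95,1.05]$ and $|yt|\le0.03$. Hence $\Phi(\mu/2,t)<0<\Phi(2\mu,t)$. The derivative $\Phi_y$ differs from that product divided by $\mu$ by at most $9$, so $0<\Phi_y\le2/\mu$. Since $\Phi_t=2sy$, implicit differentiation gives (ii). □

THEOREM 4.3. *Let $s=\pm1$, $j\ge2$ and $R\ge200^2$. There is a pair* (1.2) *with $R^{j-1}\le\kappa\le CR^{j-1}$ such that $A^s$ terminates in $d=2j$ steps, whereas*

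$$N^{-s}\ge(c\log R)^{j-1}.$$

*Since $1+d^{-1}\log\kappa\le C\log R$, Theorem 3.4 is sharp for even $d$, apart from the value of $C$.*

PROOF. Take $\mu=1/100$. The family consists of the scalar $F=1$ with $m=0$ and, for $i=1,\dots,j-1$, the pairs of Lemma 4.2 with $Z=2R^{j-1-i}$ and $1\le a\le2$, multiplied by $R^i$. In any direct sum, $A^s$ is diagonalisable with eigenvalues among the $2j$ numbers

$$1,\qquad -s\mu R^i,\ R^i\quad(1\le i<j),\qquad 2R^{j-1}.$$

The bounds on $\kappa$ follow from this and Lemma 4.2(iii), provided the scalar and at least one other member are included. Including them cannot reduce $N^{-s}$.

By Lemma 4.2(ii), the eigenvalues of $A^{-s}$ over the family cover a set

$$\Omega=\{1\}\cup\bigcup_{i=1}^{j-1}s\,[\rho_i,1.005\rho_i],\qquad R^i/200<\rho_i<R^i/50.$$

With $\rho_0=1$ we have $\rho_i/\rho_{i-1}\ge\sqrt R$. Suppose that $p\in\mathcal P_k$ satisfies $|p|\le1/2$ on $\Omega$. Let $t$ run over the zeros of $\tilde p$, and define the nondecreasing function

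$$\nu(\rho)=\sum_t\min\{1,\rho/t\}\le k.$$

From $|\tilde p(1)|\le1/2$ we get $\nu(1)\ge1/2$.

The mean of $\log|1-x/t|$ over $\rho\le x\le1.005\rho$ is at least $\log_+(\rho/t)-C\min\{1,\rho/t\}$. This holds pointwise if $\rho/t\notin[1/2,2]$, and follows from integrability of the logarithm otherwise. The mean of $\log|\tilde p|$ on the $i$th interval is negative, so $\sum_t\log_+(\rho_i/t)\le C\nu(\rho_i)$. Consequently

$$\nu(\rho_{i-1})\log\frac{\rho_i}{\rho_{i-1}}\le\int_0^{\rho_i}\nu(x)\frac{dx}x=\nu(\rho_i)+\sum_t\log_+\frac{\rho_i}t\le C\nu(\rho_i).$$

Induction gives $k\ge\frac12(c\log R)^{j-1}$, and Lemma 4.1 completes the proof. □

The threshold $\log\kappa$ in Corollary 3.5 is also exact. At that level MINRES can be as slow as (3.3) permits, and GMRES nearly so.

THEOREM 4.4. *Let $L\ge20$.*

(i) *There is a pair* (1.2) *with $\kappa\le CL$ for which $A^-$ terminates in at most $C\log L$ steps and $N^+\ge cL$.*

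(ii) *For each $0<\theta<1$ there is a pair with $\kappa\le C_\theta L$ for which $A^+$ terminates in at most $C_\theta\log L$ steps and $N^-\ge cL^\theta$. Here $C_\theta$ depends only on $\theta$.*

PROOF. (i) Use Lemma 4.2 with $s=-1$, $\mu=1/100$, $Z=2$ and $1\le a\le2$. The single negative eigenvalue of $A^+$ sweeps out an interval. The trace is constant, so one of the two positive eigenvalues also sweeps out an interval.

Multiply the family by $O(\log L)$ factors in geometric progression between $c$ and $CL$. The eigenvalues of $A^+$ then cover $\Omega=[-L,-1]\cup[1,L]$, while $A^-$ is diagonalisable with $O(\log L)$ distinct eigenvalues. If $|p|\le1/2$ on $\Omega$, the same holds for the even part of $p$. Chebyshev's extremal property on $[1,L^2]$ gives $\deg p\ge cL$, and Lemma 4.1 applies.

(ii) Choose $0<\varphi<\pi/2$ with $\pi/(2\pi-2\varphi)>\theta$, and put $\eta=2\cos\varphi$. For $(a_1,a_2)$ near $(3,4)$, define

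$$\chi(\lambda)=(\lambda^2-\eta\lambda-1)(\lambda-3)(\lambda-4),\qquad \chi_0(\lambda)=(\lambda-a_1)(\lambda-a_2),$$

$$F=\begin{bmatrix}\eta+7-a_1-a_2&v_1&v_2\\ v_1&a_1&0\\ v_2&0&a_2\end{bmatrix},\quad B=\begin{bmatrix}\sigma&0&0\end{bmatrix},\quad\sigma^2=\frac{12}{a_1a_2},\quad v_i^2=\frac{-\chi(a_i)}{a_i\chi_0'(a_i)}.$$

On a small open square $U=(3-\delta,3)\times(4-\delta,4)$, the numbers $v_i^2$ are positive. Also $F$ is close to $\operatorname{diag}(\eta,3,4)$, hence positive definite. The characteristic polynomials are $\chi^\pm=\lambda\det(\lambda I-F)\mp\sigma^2\chi_0$. Comparing two leading coefficients and the values at $0,a_1,a_2$ gives $\chi^+=\chi$. Therefore

$$\chi^-(\lambda)=\chi(\lambda)+24(1-\lambda/a_1)(1-\lambda/a_2).$$

At the corner $(3,4)$ this vanishes at $e^{i\varphi}$. At a nearby point of $U$ it therefore has a zero $z_0$ whose argument $\varphi_0\in(0,\pi/2)$ satisfies $\gamma:=\pi/(2\pi-2\varphi_0)>\theta$.

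For nonreal $z$, the equation $\chi(z)+24(1-u_1z+u_2z^2)=0$ determines real $u_1,u_2$ uniquely and continuously. As $a_1\ne a_2$, every $z$ in a disc about $z_0$ is thus an eigenvalue of $A^-$ for some point of $U$. Scaling as in (i), we cover $\Omega=\{\rho e^{i\varphi_0}:1\le\rho\le L\}$ with at most $C_\theta\log L$ distinct eigenvalues of $A^+$.

Suppose that $p\in\mathcal P_k$ has $|p|\le1/2$ on $\Omega$. Let $V\ge1$ be the maximum of $|p|$ on the segment $[0,Le^{i\varphi_0}]$, and hence also on its conjugate. Bernstein's growth inequality for a segment gives $|p|\le7^kV$ on $|z|\le L$.

The two segments divide this disc into sectors of opening at most $\pi/\gamma$. Mapping each sector to a half disc shows that its circular arc has harmonic measure at most $(4/\pi)(|z|/L)^\gamma$ at $z$. By the maximum principle,

$$|p(z)|\le V\exp\big(3k(|z|/L)^\gamma\big),\qquad|z|\le L.$$

If $k\le cL^\gamma$, then $|p|\le2V$ on $|z|\le20$, and so $|p'|\le2V/19$ on $|z|\le1$. This implies $V\le1/2+2V/19$, contradicting $V\ge1$. Now apply Lemma 4.1. □

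## 5 Relation to exact preconditioning.

One might still hope that the two counts are comparable when $F$ is close to the identity. We now show that this fails for every positive tolerance, even for initial residuals of the form used in [4].

The mechanism is the difference between a single eigenvalue and a tiny interval, familiar from Greenbaum's analysis of conjugate gradients in finite precision [5]. Musco, Musco and Sidford [11] showed that $O(\log\kappa\log(1/\omega))$ intervals of width $\omega$ in $[1/\kappa,1]$ can force a polynomial degree of order at least $\kappa^{1/5}$. They expected the correct exponent to be $1/2$. We need that exponent, and obtain it with one more logarithmic factor in the number of intervals. The kernel in the proof comes from the classical $\cos\pi\rho$ theorem [3].

LEMMA 5.1. *There is an absolute constant $c_0>0$ with the following property. Let $L\ge e^4$, let $h=2(\log L)/M$ for an integer $M$, and suppose that $0<\omega\le h\le1/4$ and $h\log L\,\log(1/\omega)\le c_0$. If $p\in\mathcal P_k$ satisfies*

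$$|p|\le3/4\quad\text{on}\quad\bigcup_{i=0}^M[e^{-ih},e^{-ih+\omega}],$$

*then $k\ge cL$.*

PROOF. By (3.1) we may assume that the zeros are positive. Moving them into $[L^{-2},e^\omega]$ does not increase $|p|$ on the given set, so we assume this as well.

Put $\alpha=1/2-1/\log L$ and $\psi(x)=e^{-\alpha x}\log|1-e^x|$. A standard Mellin integral gives

$$\int_{-\infty}^\infty\psi(x)\,dx=\frac\pi\alpha\cot\pi\alpha\ge\frac{2\pi^2}{\log L}.$$

Let $\psi_\omega(x)$ be the mean of $\psi$ on $[x,x+\omega]$. We have $|\psi'(x)|\le C/|x|$ for $|x|\le1$, and $\psi'$ decays exponentially outside this interval, uniformly in $\alpha\in[1/4,1/2]$. Hence $\psi_\omega$ has total variation at most $C\log(1/\omega)$. Its Riemann sums with step $h$ differ from its integral by at most $Ch\log(1/\omega)$. They are therefore nonnegative if $c_0$ is small.

For $i\in\mathbf Z$, let $\nu_i$ be the measure $(h/\omega)e^{-\alpha x}dx$ on $[-ih,-ih+\omega]$. For any zero $t$ of $p$,

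$$\sum_{i\in\mathbf Z}\int\log|1-e^x/t|\,d\nu_i=t^{-\alpha}h\sum_{i\in\mathbf Z}\psi_\omega(-ih-\log t)\ge0.$$

The terms with $i>M$ are nonpositive. For $i<0$ the integrand is at most $x+\log(1/t)$. If $m_0\le C$ denotes the total mass of the $\nu_i$ with $i<0$, it follows that

$$\sum_{i=0}^M\int\log|1-e^x/t|\,d\nu_i\ge-C-m_0\log(1/t).\tag{5.1}$$

Let $\nu'$ be the uniform probability measure on the intervals $[-ih,-ih+\omega]$ with $0\le i\le1/h$. On these intervals $|e^x-t|\ge c\min\{1,|x-\log t|\}$. The same Riemann sum estimate, applied to the nonpositive function $\log\min\{1,|x|\}$, gives

$$\int\log|1-e^x/t|\,d\nu'\ge\log(1/t)-C.\tag{5.2}$$

The measure $\nu=m_0\nu'+\sum_{i=0}^M\nu_i$ has mass at least $cL^{2\alpha}=ce^{-2}L$. Combining (5.1) and (5.2), and summing over the zeros, we obtain

$$-Ck\le\int\log|p(e^x)|\,d\nu\le-cL\log(4/3).\qquad\square$$

THEOREM 5.2. *Let $s=\pm1$ and $0<\varepsilon\le1/10$, and let $L$ exceed an absolute constant. There is a pair* (1.2) *with $\|F-I\|\le\varepsilon$, and with all singular values of $B$ in $[1/(21L),1/9]$, such that*

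(i) *$A^s$ terminates in at most $C\log^2L\,\log(L/\varepsilon)$ steps;*

(ii) *for some initial residual $r_0=(0,w)$, the minimum residual method for $A^{-s}$ has $\|r_k\|>\frac12\|r_0\|$ for all $k\le cL$.*

PROOF. In Lemma 4.2 take $Z=1+s\mu$ and $a=1+s\tau$, where

$$0\le\tau\le\tau_0=\frac{\varepsilon^2}{400L^2},\qquad\frac1{400L^2}\le\mu\le\frac1{100}.$$

The diagonal entries of $F$ are $1\mp s\tau$, and $\|F-I\|^2=\tau^2+v^2\le\tau\le\varepsilon^2$. Also $0.99\mu\le\sigma^2\le1.01\mu$, which gives the bounds on $B$.

Put $\omega=\tau_0/(800L^2)$. Let $M$ be the least positive integer for which $h=2(\log L)/M$ satisfies $h\log L\log(1/\omega)\le c_0$. Then $M\le C\log^2L\log(L/\varepsilon)$, and $\omega\le h\le1/4$ for large $L$.

By continuity and Lemma 4.2(ii), for each $i=0,\dots,M$ there is an admissible $\mu_i$ for which $y=e^{-ih}/200$ at $\tau=0$. As $\tau$ increases to $\tau_0$, $\log y$ increases by at least $\mu_i\tau_0/2\ge\omega$. The eigenvalues of $A^{-s}$ therefore cover the set in Lemma 5.1, multiplied by $s/200$. In any direct sum of these pairs, $A^s$ is diagonalisable with eigenvalues among $1$, $-s\mu_i$ and $1+s\mu_i$. This proves (i).

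For $k=\lfloor cL\rfloor$, Lemmas 5.1 and 4.1 give points $z_i$ of the covered set and weights $w_i$ with $\sum w_i^2|p(z_i)|^2>9/16$ for all $p\in\mathcal P_k$. Take one summand for each point. Its left eigenvector for $z_i$ has the form $(u,1)$, with $\|u\|\le\sigma\|(F-z_iI)^{-1}\|\le0.13$. On this summand,

$$\|p(A^{-s})(0,0,1)^T\|\ge\frac{|p(z_i)|}{\sqrt{1+\|u\|^2}}\ge0.99\,|p(z_i)|.$$

The unit vector $r_0=(0,w)$, with $w=(w_i)$, thus satisfies $\|p(A^{-s})r_0\|>1/2$ for all $p\in\mathcal P_k$. □

Any residual $(0,w)$ arises from a preconditioned right-hand side $(\bar f,0)$ and the starting vector $(F^{-1}\bar f,0)$, the analogue of the choice in [4]. If $F$ is replaced by $I$, the two convergence curves for this residual become identical.

The order $L$ in (ii) is the largest possible under the stated bounds on $F$ and $B$. By [15], the eigenvalues of $A^+$ lie in $[-C,-c/L^2]\cup[0.9,C]$, so $A^+(A^+-\frac12I)$ is positive definite with condition number $O(L^2)$. As in [4, 10], $A^-$ is self-adjoint in the inner product defined by $A^+-\frac12J$. That matrix is here positive definite with bounded condition number, and the eigenvalues of $A^-$ lie in $[c/L^2,C]$. Chebyshev polynomials give $N^\pm=O(L)$ in both cases.

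The treatment of separated parts of a spectrum by separate polynomial factors, used in Section 3, goes back at least to Axelsson and Lindskog [1]. The sensitivity of such polynomials underlies all our examples, and we make no claim that their termination counts persist in floating point arithmetic.

## 6 Summary.

For general positive definite blocks, the equivalence of [4] is replaced by the bound (1.3) between worst-case iteration counts. It is sharp for both signs and every even $d$, up to a factor exponential in $d$. For odd $d\ge3$, our upper and lower exponents differ by one.

A count of $o(\log\kappa)$ for one method rules out polynomial growth for the other, whereas a count of $O(\log\kappa)$ does not. Finally, no positive tolerance on the leading block makes the two counts comparable within a constant factor. In exact arithmetic, the conclusion that indefinite preconditioning offers no advantage does not extend to inexact solves with $H$, however accurate.
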